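\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\title{Non-Markovian prices with a sign-changing discount factor: uniqueness and power laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{known}{Theorem A}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Oo}{\mathcal O}
\newcommand{\Ob}{\bar{\mathcal O}}
\newcommand{\Hh}{\mathcal H}
\newcommand{\Ll}{\mathcal L}
\newcommand{\D}{\mathcal D}
\newcommand{\Cc}{\mathfrak C}

\begin{document}

\begin{abstract}
We study the non-Markovian form of a quadratic Hamilton-Jacobi-Bellman equation whose discount factor changes sign, for a reflected Brownian motion in a bounded domain. Its solutions are the price processes of a bubble asset. Suppose that there is no running cost and that the equation has a positive solution. We prove that this solution gives the only positive stationary price if and only if the discount factor has mean zero. Otherwise there are infinitely many others. Each of them has, at zero or at infinity, either an exact power-law tail with an explicit exponent or a heavier tail. We also treat non-stationary prices and running costs of any sign.
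\end{abstract}

\maketitle

\section{Introduction}
This paper deals with the uniqueness of the price of an asset when the discount factor changes sign and the price may depend on the past. Bertucci, Lasry and Lions derived in \cite{bll1}, and studied further in \cite{bll2}, the Hamilton-Jacobi-Bellman (HJB) equation
\begin{equation}\label{eq:HJB}
\begin{cases}
\Hh[u]:=ru-\Delta u+\frac12|\nabla u|^2=g&\text{in }\Oo,\\
\partial_\eta u=0&\text{on }\partial\Oo.
\end{cases}
\end{equation}
Here $\Oo\subset\R^d$ is a smooth, bounded and connected domain, and we take $r$ and $g$ smooth on $\Ob$. The state of the economy solves $dX_t=\sqrt2\,dB_t$ with normal reflection on $\partial\Oo$. Writing $\lambda_1$ for the first Neumann eigenvalue, we assume throughout, as in these two papers, that
\begin{equation}\label{eq:A}
\lambda_1(-\Delta+r)<0\quad\text{and}\quad\max r>0 .
\end{equation}
In particular $r$ takes both signs. The following is known.

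\begin{known}[{\cite[Theorem 1]{bll1}, \cite[Theorems 2 and 3]{bll2}}]
For $g=0$, \eqref{eq:HJB} has a unique positive solution $u_0$. Moreover, there are $c_0>0$ and a positive first eigenfunction $\tilde w$ of $-\Delta+r$, with $\Hh[\tilde w]\le-c_0$, such that for $g\ge-c_0$ there is a unique solution $u>\tilde w$. It is the value of the associated control problem over the feedbacks $a$ such that $\lambda_1(-\Delta-a\cdot\nabla+r)>0$.
\end{known}

Equation \eqref{eq:HJB} is obtained by assuming that the price at time $t$ is a function of $X_t$. As stressed in \cite[Remark 1]{bll1}, the model does not force this. Our purpose is to remove the assumption. Let $(\mathcal F_t)$ be any filtration, satisfying the usual conditions, for which $B$ is a Brownian motion and $X$ is adapted. We call \emph{price} a c\`adl\`ag adapted process $Y$, with values in $[0,\infty)$, such that
\begin{equation}\label{eq:price}
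\exp\Big(-\frac12Y_t+\frac12\int_0^t\big(r(X_s)Y_s-g(X_s)\big)ds\Big)\quad\text{is a local martingale.}
\end{equation}
For continuous $Y$ this means that, for some continuous local martingale $M$,
\begin{equation}\label{eq:BSDE}
dY_t=\big(r(X_t)Y_t-g(X_t)\big)dt+\tfrac14d\langle M\rangle_t+dM_t .
\end{equation}
Up to normalization, this is the market clearing condition of \cite{bll1}. It is also the backward stochastic differential equation (BSDE) of the control problem of \cite{bll2}. Condition \eqref{eq:price} extends it to jumps through the exponential certainty equivalent. If $u\ge0$ solves \eqref{eq:HJB}, then $u(X)$ is a price. We call a price \emph{stationary} if the law of $(X_t,Y_t)$ does not depend on $t$.

Let $\bar r$ be the average of $r$ over $\Oo$. The analytic function $t\mapsto\lambda_1(-\Delta+tr)$ is strictly concave, vanishes at $0$ with slope $\bar r$, and tends to $-\infty$ at $\pm\infty$. If $\bar r\neq0$ it has exactly one other zero $p$, which has the sign of $\bar r$. If $\bar r=0$ we put $p=0$. By \eqref{eq:A}, $p<1$. We fix $h>0$ such that $\Delta h=prh$ and $\partial_\eta h=0$, and we set
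\[
\gamma:=-p\quad\text{if }\bar r\le0,\qquad\gamma:=-\frac p{1-p}\quad\text{if }\bar r>0 .
\]

We prove four results. In the first three, $g=0$ and prices are positive.
\begin{itemize}
\item[i)] The process $u_0(X)$ is the only stationary price if and only if $\bar r=0$. It is the largest one if $\bar r>0$ and the smallest one if $\bar r<0$. In these two cases there is an infinite dimensional family of other ones (Theorem \ref{thm:main}).
\item[ii)] If $\bar r\ne0$, the limit
\[
\Cc(Y):=\lim_{R\to\infty}R\,\Pb(Y_0^\gamma>R)
\]
exists in $[0,\infty]$ for every stationary price, and it vanishes only for $u_0(X)$. It is finite on the family in i). Thus $\E[Y_0^\gamma]<\infty$ selects $u_0(X)$, and no moment of order $s\gamma$ with $0<s<1$ does (Theorem \ref{thm:main}).
\item[iii)] Without stationarity, we give a necessary and sufficient condition for $Y=u_0(X)$ (Theorem \ref{thm:nonstat}).
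\item[iv)] If $\bar r\ge0$, a stationary price exists exactly when \eqref{eq:HJB} has a non-negative solution. If $\bar r<0$, one exists for every $g$. For $g\ge-c_0$, uniqueness above $\tilde w$ extends to stationary prices if and only if $\bar r\ge0$ (Theorem \ref{thm:cost}).
\end{itemize}

We first show that a price which leaves $u(X)$ has to reach extreme values. We then show that, at such values, the martingale part only pushes $\log Y$ further away on average. Only the discount can bring the price back. It does so in finite mean time at one end when $\bar r\ne0$, and at neither when $\bar r=0$.\\

The classical uniqueness theory for infinite horizon BSDEs \cite{bh,bc} requires strict monotonicity, which here would mean $\min r>0$. First order equations with a sign-changing discount are studied in \cite{nw,jyz}, where the unknown is a function of the state and of time. In linear rational expectations models, equilibria which depend on the past or on sunspots are well known \cite{bdm,fwz,gjm}, and so is their link with fat tails \cite{ls,ds}. Power laws with a spectral exponent go back to Kesten \cite{kesten} and Goldie \cite{goldie}; see \cite{sy,bt} for Markov modulated dynamics. Those tail theorems concern a prescribed forward dynamics. Here the martingale part is unknown, and we assume no bound and no Markov structure on it. To our knowledge, neither the criterion $\bar r=0$ nor a tail theorem covering all stationary solutions was known.\\

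\textbf{Economic interpretation:}\\
When $\bar r>0$, a bubble can remain forever below the consensus value $u_0(X)$ of \cite{bll1}, while being bounded, ergodic and driven by the state alone. It must then come close to collapse: $\Pb(Y_0<y)$ is at least of order $y^{|\gamma|}$ for small $y$. When $\bar r<0$, it can remain forever above this value, and then $\Pb(Y_0>y)$ is at least of order $y^{-\gamma}$ for large $y$.

In \cite{bll2}, $-g$ is the cost of maintaining a reserve of value. For $\bar r\ge0$, equation \eqref{eq:HJB} decides which costs a stationary market can bear. For $\bar r<0$ any cost can be borne, but those which \eqref{eq:HJB} excludes require a Pareto or heavier tail.\\

From now on, subsolutions, supersolutions and eigenfunctions are smooth and satisfy the Neumann condition. The operators $\nabla$ and $\Delta$ act on $x$. Inequalities between processes hold almost surely for all times. The positive constants $c$ and $C$ may change from line to line.

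\section{The Case of Bounded Prices}

Set $W=e^{-Y/2}\in(0,1]$ and $f(x,w)=r(x)w\log w+\frac12g(x)w$. By integration by parts, \eqref{eq:price} says that
\begin{equation}\label{eq:W}
N_t:=W_t-W_0-\int_0^tf(X_s,W_s)ds
\end{equation}
is a local martingale. It is bounded on bounded time intervals, so it is a square integrable martingale on them. With $\Ll_v:=-\Delta+\nabla v\cdot\nabla+r$, we also record that
\begin{equation}\label{eq:convex}
\Hh[v']-\Hh[v]=\Ll_v(v'-v)+\tfrac12|\nabla(v'-v)|^2 .
\end{equation}
We use a standard form of the maximum principle. If $\varphi\ge0$, $\partial_\eta\varphi=0$, $\Ll_v\varphi\ge0$ and $\Ll_v\varphi\not\equiv0$, then $\varphi>0$ on $\Ob$, $\lambda_1(\Ll_v)>0$, and $\Ll_v^{-1}$ preserves non-negativity.

\begin{lemma}\label{lem:bounded}
(a) There is a supersolution $\bar v>0$, with $\Hh[\bar v]>g$, which is strictly larger than every subsolution of \eqref{eq:HJB}.

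(b) A price bounded by a constant exists if and only if \eqref{eq:HJB} has a non-negative solution. There is then a largest non-negative solution $u$, and every such price satisfies $Y\le u(X)$.

(c) Let $\underline v\ge0$ be a subsolution which is not a solution. Then $u$ exists, $u>\underline v$, and every price such that $Y\ge\underline v(X)$ satisfies $Y\ge u(X)$.
\end{lemma}

\begin{proof}
(a) By \eqref{eq:convex}, $\Ll_{u_0}u_0=\frac12|\nabla u_0|^2\not\equiv0$, so $\lambda_1(\Ll_{u_0})>0$. Let $\varphi>0$ be the associated eigenfunction and $\bar v_k=u_0+k\varphi$. By \eqref{eq:convex}, there is $k_0>0$ such that $\Hh[\bar v_k]>g$ for $k\ge k_0$. Put $\bar v=\bar v_{k_0}$.

If a subsolution $v$ were not strictly below $\bar v$, then $\min(\bar v_k-v)=0$ for some $k\ge k_0$. At a minimum point the gradient of $\bar v_k-v$ vanishes, also on the boundary by the Neumann condition. Its Hessian is therefore non-negative there. This gives $\Hh[\bar v_k]\le\Hh[v]\le g$ at that point, a contradiction.

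(b) For $\omega=e^{-v/2}$ we have $\Delta\omega-f(x,\omega)=\frac\omega2(\Hh[v]-g)$. Fix $k\ge k_0$, and let $\omega_0=e^{-\bar v_k/2}$ and $\varepsilon=\min\omega_0$. Choose $K>0$ such that
\[
|f(x,w)-f(x,w')|\le K|w-w'|\quad\text{for }w,w'\in(0,1]\text{ with }\max(w,w')\ge\varepsilon .
\]
The map $\mathcal T\omega=(K-\Delta)^{-1}(K\omega-f(\cdot,\omega))$ is order preserving on functions with values in $[\varepsilon,1]$, and $\mathcal T\omega_0\ge\omega_0$. By \eqref{eq:W},
\[
W_t=\E\Big[\int_t^\infty e^{-K(s-t)}\big(KW_s-f(X_s,W_s)\big)ds\,\Big|\,\mathcal F_t\Big].
\]
The same formula, with $\omega(X_s)$ in place of $W_s$ on the right, gives $\mathcal T\omega(X_t)$. Hence, for $\varepsilon\le\omega\le1$,
\begin{equation}\label{eq:iterate}
W\ge\omega(X)\ \Rightarrow\ W\ge\mathcal T\omega(X),\qquad W\le\omega(X)\ \Rightarrow\ W\le\mathcal T\omega(X).
\end{equation}

Let $Y\le\bar v_k(X)$ be a price. By induction, $\omega_n=\mathcal T^n\omega_0$ is non-decreasing and $\omega_n(X)\le W$. At each step $\omega_n\le1$, because $W\le1$ and $X_1$ has full support. By elliptic regularity the limit is $e^{-u^{(k)}/2}$ for a solution $u^{(k)}\ge0$. This solution does not depend on $Y$, and $Y\le u^{(k)}(X)$.

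If $u'$ is any non-negative solution, (a) allows us to apply this to the price $u'(X)$ with $k=k_0$. So $u:=u^{(k_0)}$ is the largest non-negative solution. Since a bounded price lies below $\bar v_k(X)$ for some $k$, (b) follows.

(c) Take $k=k_0$. The iterates of $e^{-\underline v/2}$ under $\mathcal T$ decrease, and they stay above $\omega_0$ by (a). They converge to $e^{-u'/2}$ for a solution $u'\ge\underline v$. By \eqref{eq:iterate}, $Y\ge\underline v(X)$ implies $Y\ge u'(X)$. By \eqref{eq:convex}, $\Ll_{u'}(u'-\underline v)\ge g-\Hh[\underline v]$, so $u'>\underline v$ and $\lambda_1(\Ll_{u'})>0$. Again by \eqref{eq:convex}, $\Ll_{u'}(u'-u)\ge0$. Hence $u'\ge u$, and $u'=u$.
\end{proof}

When $g=0$ we have $u=u_0$, and (c) applies to $\underline v=\varepsilon u_0$ for $0<\varepsilon<1$. Therefore
\begin{equation}\label{eq:twosides}
Y\le C\ \Rightarrow\ Y\le u_0(X),\qquad\quad Y\ge c\ \Rightarrow\ Y\ge u_0(X).
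\end{equation}

\section{Very large and very small prices}

We treat two situations at once. The \emph{upper end} is $Y\to\infty$, for any $g$. The \emph{lower end} is $Y\to0$, for $g=0$ and a positive price. We replace the price variable $y$ by a variable $\ell$ which tends to $+\infty$ at the end in question:
\[
\begin{array}{llll}
\text{upper end:}&\kappa=\max(\gamma,0),&\rho=r,&\ell=\log y,\\[2pt]
\text{lower end:}&\kappa=\max(-\gamma,0),&\rho=-r/(1+\kappa),&\ell=\log(\psi(x)/y).
\end{array}
\]
Here $\psi=h$ if $\kappa>0$, and $\psi=1$ if $\kappa=0$. We put $b=\nabla\log\psi$, and we write $L_t$ for the value of $\ell$ at $(X_t,Y_t)$. In all cases
\[
\Delta\psi+\kappa\rho\psi=0,
\]
and $\kappa>0$ exactly when the average $\bar\rho$ of $\rho$ is negative.

The next lemma contains all that we shall use about the martingale part of a price. For $\delta\in[0,\frac12]$, a \emph{test function of order $\delta$} is a function $\phi\in C^2(\Ob\times\R)$ which vanishes for $\ell\le\ell_*$ and satisfies
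\[
\partial_\eta\phi=0,\qquad|\Delta\phi|\le C,\qquad|\phi_\ell|+|\nabla\phi_\ell|+|\phi_{\ell\ell}|\le Ce^{-\delta\ell}.
\]
The number $\ell_*\ge0$ is fixed so that, on $\Sigma:=\Ob\times[\ell_*,\infty)$, we have $y\ge6$ at the upper end and $y\le\frac12$ at the lower end.

\begin{lemma}\label{lem:identity}
Let $Y$ be a price, $T>0$ and $\mu=\int_0^T\operatorname{Law}(X_t,L_t)dt$. There exist on $\Sigma$ a Borel vector field $q$ and locally finite non-negative measures $\alpha,\beta$, with
\begin{equation}\label{eq:dom}
|q|^2\mu\le\beta\le2\alpha,
\end{equation}
for which the following holds. Define
\[
\D\phi:=\big[\Delta\phi+(\rho+\theta e^{-\ell})\phi_\ell+2q\cdot(\nabla\phi_\ell-b\phi_\ell)\big]\mu+\phi_\ell\,\alpha+\phi_{\ell\ell}\,\beta ,
\]
where $\theta$ is a bounded function of $x$ which depends only on $r$ and $g$. Let $\phi$ be a test function of order $\delta$. If $\delta>0$, or if $L_0^+$ and $L_T^+$ are integrable, then $\D\phi$ is a finite measure and
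\begin{equation}\label{eq:identity}
\int\D\phi=\E[\phi(X_T,L_T)]-\E[\phi(X_0,L_0)].
\end{equation}
If $Y$ is stationary, then $\D\phi$ is finite and $\int\D\phi=0$, with no integrability assumption.
\end{lemma}

\begin{proof}
We keep the same letter for a measure and for its image under a change of variables.

\emph{Step 1: It\^o's formula.} Write the continuous martingale part of $N$ as $\sqrt2\int z_t\cdot dB_t+N'$, with $N'$ orthogonal to $B$. Let $z(x,w)$ be the conditional mean of $z_t$ given $(X_t,W_t)=(x,w)$, under $dt\otimes\Pb$ on $[0,T]\times\Omega$. For $\phi\in C^2(\Ob\times[0,1])$ with $\partial_\eta\phi=0$, we get
\begin{equation}\label{eq:ito}
\E[\phi(X_T,W_T)-\phi(X_0,W_0)]=\int\big(\Delta\phi+f\phi_w+2z\cdot\nabla\phi_w+|z|^2\phi_{ww}\big)d\mu+\int\phi_{ww}\,d\Gamma .
\end{equation}
The non-negative measure $\Gamma$ collects the conditional variance of $z_t$, the term $\frac12d\langle N'\rangle$, and the jumps. Indeed, a jump of size $\iota$ contributes $\iota^2\int_0^1(1-s)\phi_{ww}(X_t,W_{t-}+s\iota)ds$. Both $\Gamma$ and $|z|^2\mu$ are finite, since $\E[N_T^2]<\infty$.

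\emph{Step 2: change of variables.} With $y=-2\log w$ we have $\phi_{ww}=4w^{-2}(\phi_{yy}+\frac12\phi_y)$. Put $Z=-2z/w$ and $\Gamma'=4(wy)^{-2}\Gamma$. The right-hand side of \eqref{eq:ito} is the total mass of
\[
\big[\Delta\phi+(ry-g+\tfrac12|Z|^2)\phi_y+2Z\cdot\nabla\phi_y+|Z|^2\phi_{yy}\big]\mu+y^2(\phi_{yy}+\tfrac12\phi_y)\Gamma' .
\]
In the variables $(x,\ell)$ this measure is $\D\phi$, with $\beta=|q|^2\mu+\Gamma'$ and the following choices. At the upper end,
\begin{equation}\label{eq:up}
q=\frac Zy,\qquad\theta=-g-4|b|^2,\qquad\alpha=\Big(\frac y2-1\Big)\beta+\Big(2b\cdot q+\frac{4|b|^2}y\Big)\mu\ \ge\ \Big(\frac y4-1\Big)\beta .
\end{equation}
At the lower end, where $\Delta\log\psi-r=\rho-|b|^2$,
\begin{equation}\label{eq:down}
\begin{gathered}
q=b-\frac Zy,\qquad\theta=-\psi|b|^2,\\
\alpha=\Big(1-\frac y2\Big)\Gamma'+\Big(|q|^2-\frac y2|b-q|^2+y|b|^2\Big)\mu\ \ge\ (1-y)\beta .
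\end{gathered}
\end{equation}
This proves \eqref{eq:dom}. It also proves \eqref{eq:identity} for test functions which are independent of $\ell$ for large $\ell$, since these are $C^2$ in $(x,w)\in\Ob\times[0,1]$.

\emph{Step 3: integrability.} We claim that $\int_\Sigma e^{-\delta\ell}d\alpha<\infty$ under each of the assumptions of the lemma. We apply \eqref{eq:ito} to convex functions $\phi_n$ of $w$ alone.

At the upper end, let $\phi_n=0$ for $y\le1$ and $\phi_n''=\chi_n(y)w^{-2}y^{-1-\delta}$, where the $\chi_n\in C_c((1,\infty))$ are non-negative and increase to $1$. For $y\ge1$ we have
\[
|\phi_n'|\le Cw^{-1}y^{-1-\delta},\qquad|f|\le Cwy,\qquad0\le\phi_n\le C\int_1^ys^{-1-\delta}ds .
\]
At the lower end, let $\phi_n=0$ for $y\ge1$ and $\phi_n''=\chi_n(y)w^{-2}y^{\delta-2}$, now with $\chi_n\in C_c((0,1))$. For $y\le1$ we have
\[
|\phi_n'|\le Cy^{\delta-1},\qquad|f|\le Cy,\qquad0\le\phi_n\le C\int_y^1s^{\delta-1}ds .
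\]
In both cases $|f\phi_n'|\le C$. The left-hand side of \eqref{eq:ito} is bounded from above uniformly in $n$, and it is zero if $Y$ is stationary. By monotone convergence, the measure $|Z/y|^2\mu+\Gamma'$ integrates $y^{1-\delta}$ over $\Sigma$ at the upper end, and $y^\delta$ at the lower end. The claim follows from \eqref{eq:up} and \eqref{eq:down}.

Finally, take smooth functions $\tau_n$, equal to $\ell$ for $\ell\le n$ and constant for $\ell\ge n+1$, with $0\le\tau_n'\le1$ and $|\tau_n''|\le C$. Step 2 applies to $\phi(x,\tau_n(\ell))$, and we conclude by dominated convergence.
\end{proof}

We shall use three rules of computation. First, by \eqref{eq:dom},
\begin{equation}\label{eq:young}
|q|\mu\le\varepsilon\mu+\varepsilon^{-1}\alpha\qquad(\varepsilon>0).
\end{equation}
Second, $\D\Theta(V^1,V^2)=\sum\Theta_i\D V^i+\sum\Theta_{ij}\mathcal Q(V^i,V^j)$, where $\mathcal Q$ is the symmetric bilinear form with
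\[
\mathcal Q(V,V)=|\nabla V+V_\ell q|^2\mu+V_\ell^2(\beta-|q|^2\mu)\ge0 .
\]
So $\D\Theta(V^1,V^2)\ge\sum\Theta_i\D V^i$ for convex $\Theta$, and the reverse holds for concave $\Theta$.

Third, let $\Lambda(\sigma)=-\lambda_1(-\Delta-\sigma\rho)$, with positive eigenfunction $\psi_\sigma$ and $\psi_\kappa=\psi$. The function $\Lambda$ is strictly convex, $\Lambda(0)=\Lambda(\kappa)=0$ and $\Lambda'(0)=\bar\rho$. For $E_\sigma:=e^{\sigma\ell}\psi_\sigma$,
\begin{equation}\label{eq:E}
\D E_\sigma=E_\sigma\Big\{\Big[\Lambda(\sigma)+\sigma\theta e^{-\ell}+2\sigma q\cdot\nabla\log\frac{\psi_\sigma}\psi\Big]\mu+\sigma\alpha+\sigma^2\beta\Big\}.
\end{equation}
At the lower end $E_\kappa=\psi^{1+\kappa}y^{-\kappa}$, which is the power transformation familiar from portfolio theory \cite{zar}.

\begin{lemma}\label{lem:lyap}
Define
\[
V=\begin{cases}
-E_{-\delta}&\text{if }\bar\rho>0,\text{ with }\delta\in(0,\frac12]\text{ small enough},\\
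\ell+P(x)+E_{-1/2}&\text{if }\bar\rho=0,\text{ with }\Delta P=-\rho,\ \partial_\eta P=0,\\
E_\kappa-E_\sigma&\text{if }\bar\rho<0,\text{ with }\max(0,\kappa-1)<\sigma<\kappa .
\end{cases}
\]
There is $\ell_1\ge\ell_*$ such that $\D V\ge ce^{-\ell/2}\mu$ on $\{\ell\ge\ell_1\}$. If $\bar\rho<0$, we have moreover on this set
\[
V>0,\qquad\D V\ge c(\mu+e^{\kappa\ell}\alpha),\qquad\D\log V\ge-C\mu .
\]
None of the constants depends on the price or on $T$.
\end{lemma}

\begin{proof}
Let $\bar\rho>0$. As $\delta\to0$, we have $-\Lambda(-\delta)=\delta\bar\rho+O(\delta^2)$ and $\nabla\log\psi_{-\delta}=O(\delta)$. So \eqref{eq:E} and \eqref{eq:young} give
\[
\D V\ge\delta E_{-\delta}\big\{(\bar\rho-C\delta-Ce^{-\ell})\mu+(1-C\delta)\alpha\big\}.
\]

Let $\bar\rho=0$. Then $\D(\ell+P)=\theta e^{-\ell}\mu+\alpha$. Since $\Lambda(-\frac12)>0$, we have $\D E_{-1/2}\ge E_{-1/2}(c\mu-C\alpha)$ for large $\ell$. It suffices to add the two relations.

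Let $\bar\rho<0$. Then $\Lambda(\sigma)<0$, and for large $\ell$,
\begin{equation}\label{eq:Ebounds}
\begin{gathered}
\D E_\sigma\le E_\sigma(-c\mu+C\alpha),\\
E_\kappa(-Ce^{-\ell}\mu+\kappa\alpha)\le\D E_\kappa\le CE_\kappa(e^{-\ell}\mu+\alpha).
\end{gathered}
\end{equation}
The bound on $\D V$ follows from the choice of $\sigma$. The function $U=\log V$ has bounded first and second derivatives, and $U_\ell\to\kappa$, $U_{\ell\ell}\to0$ uniformly as $\ell\to\infty$. So $\D U\ge-C(1+|q|)\mu+\frac\kappa2\alpha$ for large $\ell$, and \eqref{eq:young} concludes.
\end{proof}

As $\ell\to\infty$, $V$ tends uniformly to its supremum on $\{\ell\ge\ell_1\}$, which is $0$ or $+\infty$ and is not attained. Fix $V_0$ below this supremum such that $V<V_0$ for $\ell_1\le\ell\le\ell_1+1$. Let $F$ be smooth and convex, with $F=0$ on $(-\infty,V_0]$, $F'>0$ on $(V_0,\infty)$ and $F'=1$ on $[V_0+1,\infty)$. Set
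\[
\Phi=F(V),\qquad j=ce^{-\ell/2}F'(V),
\]
where $F(V)$ and $F'(V)$ are extended by $0$ for $\ell\le\ell_1$. Then $\D\Phi\ge j\mu$. The continuous functions $j$ and $\Phi$ are positive on the same set, and this set contains all large $\ell$. If $\bar\rho>0$, $\Phi$ is a bounded test function of order $\delta$. If $\bar\rho=0$, it is a test function of order $0$.

If $\bar\rho<0$, $\Phi$ grows too fast and we truncate it. For large $R$, choose a smooth convex $F_R$, affine near $+\infty$, with $F_R(s)=F(e^s)$ for $s\le\log R$ and $F_R'\le2R$. Then $\Phi_R=F_R(\log V)$ is a test function of order $0$, and $0\le\Phi_R\le2\Phi$. Lemma \ref{lem:lyap} gives, on $\{\ell\ge\ell_1\}$,
\begin{equation}\label{eq:trunc}
\D\Phi_R\ge c\,\mathbf 1_{\{V\le R\}}F'(V)(\mu+e^{\kappa\ell}\alpha)-CR\,\mathbf 1_{\{V>R\}}\mu .
\end{equation}
The point is that the error term does not involve the martingale part of the price.

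\begin{lemma}\label{lem:noreturn}
The process $L$ is bounded from above by a constant in each of the following cases:
\begin{itemize}
\item[(a)] $\bar\rho>0$ and $\Pb(L_t\to+\infty)=0$;
\item[(b)] $\bar\rho=0$ and $(L_t^+)_{t\ge0}$ is uniformly integrable;
\item[(c)] $\bar\rho<0$ and $(e^{\kappa L_t})_{t\ge0}$ is uniformly integrable;
\item[(d)] $\bar\rho\ge0$ and $Y$ is stationary.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\Phi(t)=\Phi(X_t,L_t)$ and $j(t)=j(X_t,L_t)$. By right continuity, it is enough to show that $\E\Phi(t)=0$ for every $t$. Note that a price remains a price after a time shift by $t$ and conditioning on an event of $\mathcal F_t$.

(a) By this remark and \eqref{eq:identity}, $\Phi(t)-\int_0^tj(s)ds$ is a submartingale. As $\Phi$ is bounded, almost surely $\Phi(t)$ converges and $\int_0^\infty j(s)ds<\infty$. A limit in $(0,F(0))$ would eventually confine $(X_t,L_t)$ to a compact set on which $j>0$, which is impossible. The limit $F(0)$ means that $L_t\to+\infty$. Hence the bounded non-negative submartingale $\Phi(t)$ tends to $0$, and so it vanishes.

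(b), (c) The family $(\Phi(t))_{t\ge0}$ is uniformly integrable, and for $t<T$,
\[
\E\Phi(T)\ge\E\Phi(t)+\int_t^T\E j(s)\,ds .
\]
In case (b) this follows from \eqref{eq:identity}. In case (c) we apply \eqref{eq:identity} to $\Phi_R$ and let $R\to\infty$. The error in \eqref{eq:trunc} disappears because $e^{\kappa\ell}$ is $\mu$-integrable.

Consequently $\E j(t_n)\to0$ along some sequence $t_n\to\infty$. The function $j$ has a positive lower bound on each compact set $\{\varepsilon\le\Phi\le1/\varepsilon\}$. With uniform integrability this gives $\E\Phi(t_n)\to0$. Since $\E\Phi(t)$ is non-decreasing, it is zero.

(d) If $\bar\rho>0$, Fatou's lemma and stationarity give $\Pb(L_t\to+\infty)=0$, and (a) applies. If $\bar\rho=0$, then $\int j\,d\mu\le\int\D\Phi=0$.
\end{proof}

We now come to the key result, which describes stationary prices when $\bar\rho<0$. We take $T=1$, so that $\mu$ is the law of $(X_0,L_0)$.

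\begin{lemma}\label{lem:tail}
Let $\bar\rho<0$ and let $Y$ be stationary. Exactly one of the following holds:
\begin{itemize}
\item[(a)] $L$ is bounded from above by a constant;
\item[(b)] $e^{\kappa a}\Pb(L_0>a)\to\infty$ as $a\to\infty$;
\item[(c)] there is $J\in(0,\infty)$ such that, for all $\chi,m\in C(\Ob)$,
\[
\lim_{a\to\infty}e^{\kappa a}\,\E\big[\chi(X_0)\mathbf 1_{\{L_0>a+m(X_0)\}}\big]=J\int_\Oo\chi\psi e^{-\kappa m}dx .
\]
\end{itemize}
If $\alpha\le Ce^{-\ell}\mu$, then (b) does not occur.
\end{lemma}

\begin{proof}
\emph{Step 1: lower bound.} Let $I=\int F'(V)(d\mu+e^{\kappa\ell}d\alpha)\in[0,\infty]$. Since $\int\D\Phi_R=0$ and $V\le Ce^{\kappa\ell}$, \eqref{eq:trunc} yields
\begin{equation}\label{eq:lower}
\liminf_{a\to\infty}e^{\kappa a}\Pb(L_0>a)\ge cI .
\end{equation}
So $I=0$ gives (a), and $I=\infty$ gives (b). If $I<\infty$, then $e^{\kappa\ell}\alpha$ is a finite measure on $\Sigma$.

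\emph{Step 2: upper bound.} Assume that $I<\infty$ or that $\alpha\le Ce^{-\ell}\mu$. We show that
\begin{equation}\label{eq:upper}
\Pb(L_0\ge a)\le Ce^{-\kappa a}.
\end{equation}
Let $V^1=E_\kappa+E_\sigma$ and $V^2=e^{(\kappa-\sigma)a}E_\sigma$. By \eqref{eq:Ebounds}, there is $\ell_2\ge\ell_1$, independent of $a$, such that on $\{\ell\ge\ell_2\}$
\[
\D V^1\le Ce^{\kappa\ell}\alpha',\qquad\D V^2\le V^2(-c\mu+C\alpha').
\]
Here we take $\alpha'=\alpha$ under the first assumption and $\alpha'=0$ under the second, so that $e^{\kappa\ell}\alpha'$ is finite. The function
\[
\phi=\Big(\frac1{V^1}+\frac1{V^2}+\frac1n\Big)^{-1}
\]
is concave in $(V^1,V^2)$, with partial derivatives $(\phi/V^i)^2\le1$. As $\phi^2/V^2\le\phi\le V^1$, we obtain
\[
\D\phi\le Ce^{\kappa\ell}\alpha'-c\,\frac{\phi^2}{V^2}\,\mu\qquad\text{on }\{\ell\ge\ell_2\}.
\]
The derivatives of $\phi$ up to order two are bounded by $C\phi\le C\min(n,V^1)$.

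Let $\zeta(\ell)\in[0,1]$ be smooth, equal to $0$ for $\ell\le\ell_2$ and to $1$ for $\ell\ge\ell_2+1$. Then $\zeta\phi$ is a test function of order $0$. The contribution of the strip $\{\ell_2\le\ell\le\ell_2+1\}$ to $\int\D(\zeta\phi)=0$ is bounded uniformly in $a$ and $n$. Hence
\[
\int_{\{\ell>\ell_2+1\}}\frac{\phi^2}{V^2}\,d\mu\le C .
\]
On $\{\ell\ge a\}$ we have $V^2\le CV^1$, so $\lim_n\phi^2/V^2\ge cV^2\ge ce^{\kappa a}$ there. This proves \eqref{eq:upper}, and with it the last assertion of the lemma.

It remains to prove (c) when $0<I<\infty$. We use band-limited functions, as in the Fourier proof of the renewal theorem \cite[Chapter 10]{breiman}.

\emph{Step 3: a Poisson equation.} Let $\chi\in C^\infty(\Ob)$, and let $k(\ell)$ be a real Schwartz function whose Fourier transform $\hat k$ has compact support. Note that $\kappa\int\rho\psi^2=\int|\nabla\psi|^2>0$. Set
\[
A=\frac{\int\chi\psi}{\int\rho\psi^2},\qquad\chi_0=\chi-A\rho\psi,\qquad K(\ell)=\int_\ell^\infty k ,
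\]
so that $\int\chi_0\psi=0$. For $\tau\in\R$, consider
\[
T_\tau=\Delta+(\kappa+i\tau)\rho:\ \{v\in C^{2,1/2}(\Ob):\partial_\eta v=0\}\to C^{0,1/2}(\Ob).
\]
This operator is Fredholm of index zero. If $T_\tau v=0$, the real part of $\int\bar v\,T_\tau v=0$ gives $\int(|\nabla v|^2-\kappa\rho|v|^2)=0$. So $v$ is a multiple of $\psi$, and then $\tau\rho v=0$. Thus $T_\tau$ is invertible for $\tau\ne0$.

The map $(v,s)\mapsto T_\tau v+s\rho\psi$, defined for $\int v\psi=0$ and $s\in\mathbb C$, is invertible at $\tau=0$, hence for small $\tau$. The preimage $(v_\tau,s_\tau)$ of $\chi_0$ is analytic in $\tau$, and $s_0=0$ because $\int\chi_0\psi=0$. As $T_\tau\psi=i\tau\rho\psi$, we get
\[
T_\tau^{-1}\chi_0=v_\tau+\frac{s_\tau}{i\tau}\psi ,
\]
which extends analytically to $\tau=0$. Therefore
\[
S(\cdot,\ell):=-\frac1{2\pi}\int_\R e^{i\tau\ell}\,\hat k(\tau)\,T_\tau^{-1}\chi_0\,d\tau
\]
is a real Schwartz function of $\ell$ with values in $C^{2,1/2}(\Ob)$. It satisfies $\partial_\eta S=0$ and
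\begin{equation}\label{eq:poisson}
(\Delta+\kappa\rho+\rho\partial_\ell)(A\psi K+S)=-\chi k .
\end{equation}

\emph{Step 4: the limit.} Put $\varpi_a=(1+(\ell-a)^2)^{-1}$ and
\[
\phi_a=\zeta(\ell)e^{\kappa\ell}\big[A\psi(x)K(\ell-a)+S(x,\ell-a)\big].
\]
By \eqref{eq:upper}, $\int\varpi_ae^{\kappa\ell}d\mu\le C$ uniformly in $a$. For fixed $a$, the function $\phi_a$ and its derivatives up to order two are $O(\varpi_ae^{\kappa\ell})$, which is integrable for $\mu+\alpha$. Cutting $\phi_a$ off at $\ell=n$ and letting $n\to\infty$, we get $\int\D\phi_a=0$.

By \eqref{eq:poisson} and the Leibniz rule,
\[
\D\phi_a=AK(\ell-a)\,\D(\zeta E_\kappa)-\zeta e^{\kappa\ell}\chi(x)k(\ell-a)\,\mu+\mathcal R_a ,
\]
where
\[
|\mathcal R_a|\le C\varpi_ae^{\kappa\ell}\big(e^{-\ell}\mu+\alpha+|q|\mu\big).
\]
The measures $e^{(\kappa-1)\ell}\mu$ and $e^{\kappa\ell}\alpha$ are finite on $\Sigma$, so their contributions tend to $0$ as $a\to\infty$. So does the third, because
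\[
\int\varpi_ae^{\kappa\ell}|q|\,d\mu\le\Big(\int\varpi_ae^{\kappa\ell}d\mu\Big)^{1/2}\Big(2\int\varpi_ae^{\kappa\ell}d\alpha\Big)^{1/2}.
\]
The measure $\D(\zeta E_\kappa)$ is finite by \eqref{eq:Ebounds}. Define $J$ by $\kappa J\int\rho\psi^2=\int\D(\zeta E_\kappa)$. Let $\mu_a$ be the image of $\zeta e^{\kappa\ell}\mu$ under $\ell\mapsto\ell-a$. Since $K(\ell-a)\to\int k$ boundedly, we have proved that
\[
\int\chi(x)k(\ell)\,d\mu_a\longrightarrow\kappa J\int_\Oo\chi\psi\,dx\int_\R k\,d\ell .
\]

By \eqref{eq:upper}, the $\mu_a$ give uniformly bounded mass to strips of unit width. The functions $k$ above are dense in the real Schwartz space. Hence $\mu_a\to\kappa J\psi\,dx\,d\ell$ vaguely. The limit does not charge the graph of $m$, and the bound on strips controls large $\ell$. We may therefore integrate $\chi e^{-\kappa\ell}\mathbf 1_{\{\ell>m(x)\}}$, which gives the formula in (c). Finally, $J>0$ by \eqref{eq:lower}.
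\end{proof}

\section{The Case of a Pure Bubble}

We first construct stationary prices which are not functions of the state. Let $(X_t)_{t\in\R}$ be the stationary reflected Brownian motion, with its own filtration. We say that a price \emph{depends only on the past of $X$} if $Y_t$ is a fixed measurable function of $(X_{t+s})_{s\le0}$. The pair $(X,Y)$ is then strictly stationary and ergodic.

\begin{lemma}\label{lem:construct}
Assume either that $\bar r<0$, or that $\bar r>0$ and $g=0$. There is an infinite dimensional family of continuous positive prices which depend only on the past of $X$ and satisfy $\alpha\le Ce^{-\ell}\mu$ at the end where $\bar\rho<0$. If $\bar r<0$, they are larger than $u(X)$ whenever $u$ exists. If $\bar r>0$, they are smaller than $u_0(X)$.
\end{lemma}

\begin{proof}
Let $\Psi(x,\xi)>0$ be smooth, with $\partial_\eta\Psi=0$, and let $\xi_t$ be adapted with $C^1$ paths. By It\^o's formula, $Y_t=\Psi(X_t,\xi_t)$ satisfies \eqref{eq:BSDE}, with $dM_t=\sqrt2\,\nabla\Psi\cdot dB_t$, as soon as
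\begin{equation}\label{eq:ode}
\Psi_\xi(X_t,\xi_t)\,\dot\xi_t=\Hh[\Psi(\cdot,\xi_t)](X_t)-g(X_t).
\end{equation}
Below, $\Psi$ is strictly monotone in $\xi$. So $Z=\nabla\Psi$ and $\Gamma=0$ in the proof of Lemma \ref{lem:identity}.

\emph{The case $\bar r<0$.} Let $v$ be smooth, with $\partial_\eta v=0$, and close in $C^2$ to the function $\bar v$ of Lemma \ref{lem:bounded}. Then $v>0$, $\Hh[v]>g$, and $v>u$ if $u$ exists. Take $\Psi=v+\xi$. Equation \eqref{eq:ode} is solved by
\[
\xi_t=\int_{-\infty}^t\exp\Big(\int_s^tr(X_\tau)d\tau\Big)\,(\Hh[v]-g)(X_s)\,ds>0 ,
\]
which is finite by the ergodic theorem. Here $q=e^{-\ell}\nabla v$, so $\alpha\le Ce^{-\ell}\mu$ by \eqref{eq:up}. The covariation of $Y$ and $X$ determines $\nabla v$. Hence functions $v$ which do not differ by a constant give different prices.

\emph{The case $\bar r>0$, $g=0$.} We use the notation of the lower end, where $\psi=h$ and $\rho=-(1-p)r$. Let $v$ be smooth, with $\partial_\eta v=0$, and close in $C^2$ to $\tilde w$. Then $v>0$ and $\Hh[v]<0$, and $v<u_0$ by Lemma \ref{lem:bounded}(c). Put $m=h/v$ and $\Psi=h/(\xi+m)$ for $\xi\ge0$. Equation \eqref{eq:ode} becomes $\dot\xi=\rho(X)\xi+G(X,\xi)$, where
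\[
G(x,\xi)=\rho m-2b\cdot\nabla m-\Delta m+\frac{2|\nabla m|^2}{\xi+m}-\frac h2\Big|b-\frac{\nabla m}{\xi+m}\Big|^2 .
\]
The function $G$ is bounded and Lipschitz on $\Ob\times[0,\infty)$, and $G(\cdot,0)=-h\Hh[v]/v^2>0$.

We use the backward scheme of Loynes \cite{loynes}. The solution started from $0$ at time $s$ stays non-negative. Its value at time $t$ therefore increases as $s\to-\infty$. This value is at most
\[
\|G\|_\infty\int_{-\infty}^t\exp\Big(\int_{s'}^t\rho(X_\tau)d\tau\Big)ds',
\]
which is finite since $\bar\rho<0$. The limit $\xi_t$ solves the equation on $\R$ and is a fixed function of $(X_{t+s})_{s\le0}$. The resulting price satisfies $0<Y\le v(X)$. We have $e^{L}=\xi+m(X)$ and $q=e^{-\ell}\nabla m$, so $\alpha\le Ce^{-\ell}\mu$ by \eqref{eq:down}. The covariation of $h(X)/Y$ and $X$ determines $\nabla m$, so the family is again infinite dimensional.
\end{proof}

We can now prove the main result.

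\begin{theorem}\label{thm:main}
Assume \eqref{eq:A} and $g=0$. Let $Y$ be a positive stationary price.

(a) If $\bar r=0$, then $Y=u_0(X)$. If $\bar r>0$, then $Y\le u_0(X)$. If $\bar r<0$, then $Y\ge u_0(X)$.

(b) If $\bar r\ne0$, the limit $\Cc(Y)=\lim_{R\to\infty}R\,\Pb(Y_0^\gamma>R)$ exists in $[0,\infty]$, and
\[
Y=u_0(X)\iff\Cc(Y)=0\iff\E[Y_0^\gamma]<\infty .
\]
When $0<\Cc(Y)<\infty$, the law of $X_0$ given $Y_0^\gamma>R$ converges weakly, as $R\to\infty$, to the law with density proportional to $h^{1+\min(\gamma,0)}$.

(c) If $\bar r\ne0$, there is an infinite dimensional family of continuous positive stationary prices which depend only on the past of $X$ and for which $0<\Cc<\infty$.
\end{theorem}

\begin{proof}
(a) If $\bar r\ge0$, Lemma \ref{lem:noreturn}(d) applies at the upper end and gives $Y\le C$. If $\bar r\le0$, it applies at the lower end and gives $Y\ge c$. We conclude by \eqref{eq:twosides}.

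(b) We apply Lemma \ref{lem:tail} at the end where $\bar\rho<0$, with $\kappa=|\gamma|$ and $R=e^{\kappa a}$. The event $\{Y_0^\gamma>R\}$ is $\{L_0>a\}$ if $\bar r<0$, and $\{L_0>a+\log h(X_0)\}$ if $\bar r>0$. The three alternatives of the lemma thus give $\Cc(Y)=0$, $\Cc(Y)=\infty$ and $0<\Cc(Y)<\infty$ respectively. The third also gives the conditional law. In the first, $c\le Y\le C$, so $Y=u_0(X)$ by \eqref{eq:twosides}. Finally, $Y=u_0(X)$ implies $\E[Y_0^\gamma]<\infty$, which implies $\Cc(Y)=0$.

(c) The prices of Lemma \ref{lem:construct} differ from $u_0(X)$, so $\Cc>0$ by (b). The last assertion of Lemma \ref{lem:tail} gives $\Cc<\infty$.
\end{proof}

Every exponent $\gamma\neq0$ occurs. Indeed, take $p<1$ with $p\ne0$, and a smooth non-constant $h>0$ with $\partial_\eta h=0$. Then $r=\Delta h/(ph)$ satisfies \eqref{eq:A}. In particular, no fixed moment condition, such as finite variance, gives uniqueness for all $r$.

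The same exponent governs prices which are not stationary.

\begin{theorem}\label{thm:nonstat}
Assume \eqref{eq:A} and $g=0$. A positive price $Y$ equals $u_0(X)$ if and only if:
\begin{itemize}
\item for $\bar r>0$, $\Pb(Y_t\to\infty)=0$ and $(Y_t^\gamma)_{t\ge0}$ is uniformly integrable;
\item for $\bar r=0$, $(\log Y_t)_{t\ge0}$ is uniformly integrable;
\item for $\bar r<0$, $\Pb(Y_t\to0)=0$ and $(Y_t^\gamma)_{t\ge0}$ is uniformly integrable.
\end{itemize}
\end{theorem}

\begin{proof}
The conditions clearly hold for $u_0(X)$. Conversely, they allow us to apply one of the cases (a), (b), (c) of Lemma \ref{lem:noreturn} at each end. Hence $c\le Y\le C$, and \eqref{eq:twosides} concludes.
\end{proof}

For $\bar r<0$, uniform integrability cannot be weakened to boundedness in $L^1$. By \eqref{eq:ode}, $Y_t=u_0(X_t)+\exp\int_0^tr(X_s)ds$ is a price. It is bounded away from $0$, and $\sup_t\E[Y_t^\gamma]<\infty$ because $h(X_t)\exp\big(\gamma\int_0^tr(X_s)ds\big)$ is a martingale.

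\section{Running costs of arbitrary sign}

Nothing at the upper end used $g=0$, or even the solvability of \eqref{eq:HJB}. We can therefore decide when a stationary price exists. As before, $u$ denotes the largest non-negative solution of \eqref{eq:HJB}, when there is one.

\begin{theorem}\label{thm:cost}
Assume \eqref{eq:A} and let $g$ be smooth.

(a) Let $\bar r\ge0$. A stationary price exists if and only if \eqref{eq:HJB} has a non-negative solution. Every stationary price then satisfies $Y\le u(X)$.

(b) Let $\bar r<0$. For every stationary price, $\Cc(Y)$ exists in $[0,\infty]$. It vanishes if and only if $u$ exists and $Y\le u(X)$. For every $g$, there is an infinite dimensional family of positive stationary prices with $0<\Cc<\infty$.

(c) Let $g\ge-c_0$. Then $u$ is the solution of Theorem A, and $u(X)$ is the smallest price such that $Y\ge\tilde w(X)$. It is the only stationary price with this property if and only if $\bar r\ge0$.
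\end{theorem}

\begin{proof}
(a) By Lemma \ref{lem:noreturn}(d) at the upper end, a stationary price is bounded, and Lemma \ref{lem:bounded}(b) applies. Conversely, $u(X)$ is a stationary price when $X_0$ is uniformly distributed.

(b) By Lemma \ref{lem:tail} at the upper end, $\Cc(Y)$ exists and vanishes exactly when $Y$ is bounded. By Lemma \ref{lem:bounded}(b), this means that $u$ exists and $Y\le u(X)$. The prices of Lemma \ref{lem:construct} do not have this property, and $\Cc<\infty$ for them by Lemma \ref{lem:tail}.

(c) We have $\Hh[\tilde w]\le-c_0\le g$, so $\tilde w$ could be a solution only if $\Hh[\tilde w]$ were constant. But $\tilde w$ is not constant, and $\Hh[\tilde w]=\lambda_1(-\Delta+r)\,\tilde w$ at its maximum and minimum points. Hence Lemma \ref{lem:bounded}(c) applies with $\underline v=\tilde w$. It shows that $u>\tilde w$, so that $u$ is the solution of Theorem A. It also shows that $Y\ge\tilde w(X)$ implies $Y\ge u(X)$. For $\bar r\ge0$, uniqueness now follows from (a). For $\bar r<0$, the prices of Lemma \ref{lem:construct} are stationary and larger than $u(X)$.
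\end{proof}

Consider for instance a constant maintenance cost $g=-k$, and a solution $u\ge0$ of \eqref{eq:HJB}. Multiplying the equation by $\varphi^2$, for $\varphi\in C_c^\infty(\Oo\cap\{r>0\})$, gives
\[
k\int\varphi^2\le-\int\Big(2\varphi\nabla\varphi\cdot\nabla u+\frac12\varphi^2|\nabla u|^2\Big)\le2\int|\nabla\varphi|^2 .
\]
The supremum of the constant costs compatible with a stationary price is therefore finite when $\bar r\ge0$, and infinite as soon as $\bar r<0$.

\end{document}
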